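# Sharp Locality of the Smoothed Maximum Eigenvalue Problem for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the effect of a local change of the data travels in the exponential smoothing of the eigenvalue relaxation of max-cut. Suppose that the weighted degrees are at most $\Delta$ and that the smoothing parameter satisfies $0<\varepsilon\le\Delta$. We show that the effect on the suitably normalized minimizer, and on the associated primal matrix, decays exponentially in the graph distance, with decay length $O(\sqrt{\Delta/\varepsilon})$. The prefactor is polynomial in $\Delta/\varepsilon$ and in the numbers of modified and observed vertices. There is no further dependence on the size or geometry of the graph, or on the signs of the weights. Cycles show that the order of the decay length is optimal as $\varepsilon\to0$. The proof rests on a weighted estimate for the Hessian that is valid at every point. As an application, nearly optimal dual solutions of the unsmoothed relaxation are computed from neighbourhoods whose radius has the optimal power of the accuracy.

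**Key words.** Maximum eigenvalue function, exponential smoothing, max-cut, decay of sensitivity, inverse Hessian.

**AMS subject classifications.** 90C22, 90C31, 15A16

## 1 Introduction

A real symmetric matrix $C$ of order $n$ defines a graph on $\{1,\dots,n\}$, in which $i\ne j$ are adjacent when $C_{ij}\neq0$. We call $\sum_{j\ne i}|C_{ij}|$ the weighted degree of $i$. The semidefinite relaxation of maximizing $x^TCx$ over $\{-1,1\}^n$ is

$$\mathrm{opt}(C):=\max\{\langle C,X\rangle:\ \mathrm{diag}[X]=\mathbf 1,\ X\succeq0\}=\min\{\mathbf 1^Ty:\ \mathrm{Diag}[y]\succeq C\}.\tag{1}$$

Max-cut is the case where $C$ is a Laplacian. The number $\mathrm{opt}(C)/n$ is the minimum over $y$ of $\lambda_1(C-\mathrm{Diag}[y])+\mathbf 1^Ty/n$. Chen, Qi, Qi and Teo [4] replace this function by

$$\theta_\varepsilon(y):=\varepsilon\ln\mathrm{tr}\exp\big((C-\mathrm{Diag}[y])/\varepsilon\big)+\mathbf 1^Ty/n .\tag{2}$$

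(We have divided their function and their parameter by $n$.) They compute the Hessian and prove that it is positive definite once the invariance under $y\mapsto y+t\mathbf 1$ is removed. They remove it by setting $y_n=0$. We select instead the minimizer $y(C)$ for which

$$X(C):=\exp\big((C-\mathrm{Diag}[y(C)])/\varepsilon\big)\quad\text{satisfies}\quad\mathrm{diag}[X(C)]=\mathbf 1.\tag{3}$$

The Hessian formula of [4, Sec. 5] involves all the eigenvectors, and the graph is no longer visible in it. This suggests a question that we have not found in the literature. *If some edge weights are changed, how far away does the minimizer feel it?* Without smoothing there is no exponential decay. On a cycle with weights $1/2$, reversing one sign moves every optimal $y_i$ in (1) from $1$ to $\cos(\pi/n)$.

We determine the range up to an absolute constant. Let $C$ and $C'$ have weighted degrees at most $\Delta\ge\varepsilon$, and let them differ only on $S\times S$. Then, for every set $T$ at distance at least $r\ge1$ from $S$,

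$$\big\|(y(C')-y(C))_T\big\|\le\sqrt{6|S|\Delta/\varepsilon}\ \|C'-C\|\ e^{-r/\xi},\qquad \xi=O\big(\sqrt{\Delta/\varepsilon}\big).\tag{4}$$

Similar estimates hold for $X(C)$ and for the inverse Hessian. The order of $\xi$ cannot be reduced, whatever prefactor independent of $n$ is allowed.

The closest general results obtain decay from sparsity and conditioning. Demko, Moss and Smith [6] show that the inverse of a positive definite band matrix decays on a length of order the bandwidth times the square root of the condition number. Shin, Anitescu and Zavala [12] prove decay of sensitivity for nonlinear programs with graph-sparse derivatives. Decay of functions of a fixed sparse matrix is surveyed in [1], and Thomas [13] treats a self-consistent potential under a stability assumption.

These results do not give (4), for two reasons. First, the Hessian of the trace exponential is dense, and its condition number is of order $\Delta/\varepsilon$ already for one edge. Even if it had bandwidth $\sqrt{\Delta/\varepsilon}$, the estimate of [6] would give only the length $\Delta/\varepsilon$. Second, $X(C)$ itself need not decay on the length $\xi$. If $C$ is the adjacency matrix of a vertex-transitive expander of bounded degree and $1/\varepsilon$ is a large multiple of $\ln n$, then all entries of $X(C)$ are close to one, although the diameter is of order $1/\varepsilon$.

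On the algorithmic side, the matrix (3) is the entropically regularized solution studied by Lindsey [11] and by Cai and Lindsey [2], who obtain dimension-independent convergence rates. Lee and Padmanabhan [10] evaluate such exponentials by polynomials of degree about $\varepsilon^{-1/2}\ln(n/\varepsilon)$. Fan and Montanari [8] analyse local algorithms for a semidefinite relaxation on sparse random graphs.

Our proof uses the exponential weights of Combes and Thomas [5], the finite range of Chebyshev polynomials as in Carne [3], and the detailed balance relation of linear response theory [9]. The main step is a sum rule whose kernel becomes nonnegative after detailed balance is applied. The idea that a finite propagation speed constrains a spectral density comes from dispersion theory, see [7].

Section 2 collects the formulae that we need, and section 3 proves the weighted estimate. Section 4 derives the decay theorems and shows that they are sharp. Section 5 applies them to (1), and section 6 lists some open questions.

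**Notation:** $\mathcal S_n$ is the space of real symmetric matrices of order $n$, with $\langle A,B\rangle=\mathrm{tr}(AB)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The *spread* of $G\in\mathcal S_n$ is $\lambda_1(G)-\lambda_n(G)$. A matrix is *supported on* $S$ if it vanishes outside $S\times S$. We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors and $\mathrm i$ for the imaginary unit. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$.

## 2 The formulae

For $G\in\mathcal S_n$ and $X=e^G$, define the symmetric bilinear form

$$K(A,B):=\int_0^1\mathrm{tr}(AX^sBX^{1-s})\,ds,\qquad A,B\in\mathcal S_n .$$

By Duhamel's formula, $K(A,B)$ is the derivative of $\langle A,e^G\rangle$ in the direction $B$. The following bounds are standard.

**Lemma 2.1** *If the spread of $G$ is at most $R$, where $R\ge2$, then*

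$$R^{-1}\,\mathrm{tr}(XH^2)\le K(H,H)\le\mathrm{tr}(XH^2),\qquad\forall\,H\in\mathcal S_n .$$

**Proof.** Let $v_k$ be orthonormal eigenvectors of $G$, with eigenvalues $\lambda_k$, and put $x_{jk}=|\lambda_j-\lambda_k|/2$. Then

$$K(H,H)=\sum_{j,k}(v_j^THv_k)^2\ \frac{e^{\lambda_j}+e^{\lambda_k}}2\ \frac{\tanh x_{jk}}{x_{jk}},$$

where the last factor is $1$ if $x_{jk}=0$. This factor lies in $[1/R,1]$, and without it the sum equals $\mathrm{tr}(XH^2)$. □

In particular, $K$ is an inner product. For $E\in\mathcal S_n$, we write $E^\perp$ for the component of $E$ that is $K$-orthogonal to all diagonal matrices. Thus $E-E^\perp$ is diagonal.

Now let $G=(C-\mathrm{Diag}[y])/\varepsilon$, and put

$$V_{ij}:=K(e_ie_i^T,e_je_j^T),\qquad d:=\mathrm{diag}[X]=V\mathbf 1 .$$

The formulae of [4] then take the form

$$\nabla\theta_\varepsilon(y)=\frac{\mathbf 1}n-\frac d{\mathrm{tr}X},\qquad\nabla^2\theta_\varepsilon(y)=\frac1{\varepsilon\,\mathrm{tr}X}\Big(V-\frac{dd^T}{\mathrm{tr}X}\Big).\tag{5}$$

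If $\mathbf 1^Tb=0$, the system $\nabla^2\theta_\varepsilon(y)h=b$ is solved by $h=\varepsilon(\mathrm{tr}X)V^{-1}b$. In this sense $V^{-1}$ represents the inverse Hessian.

**Proposition 2.2** *Let $\varepsilon>0$ and $C\in\mathcal S_n$.*

*(a) Exactly one vector $y(C)$ satisfies (3). It minimizes $\theta_\varepsilon$ and depends smoothly on $C$.*

*(b) If the weighted degrees are at most $\Delta$, then $G=\ln X(C)$ has spread at most $3\Delta/\varepsilon$.*

*(c) We have $\mathbf 1^Ty(C)\le\mathrm{opt}(C)$ and $\mathrm{Diag}[y(C)]+(\varepsilon\ln n)I\succeq C$.*

*(d) The derivatives $\dot y$ and $\dot X$ of $y(C)$ and $X(C)$ in a direction $E\in\mathcal S_n$ satisfy*

$$E-\mathrm{Diag}[\dot y]=E^\perp,\qquad\langle B,\dot X\rangle=\varepsilon^{-1}K(B^\perp,E^\perp),\quad\forall\,B\in\mathcal S_n .$$

**Proof.** (a) The function $\mathbf 1^Ty+\varepsilon\,\mathrm{tr}\,e^G$ of $y$ has gradient $\mathbf 1-d$ and Hessian $V/\varepsilon\succ0$. It is coercive because $\mathrm{tr}\,e^G\ge\sum_ie^{G_{ii}}$. So it has exactly one stationary point, which is smooth in $C$ by the implicit function theorem. By (5), this point minimizes the convex function $\theta_\varepsilon$.

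(b) Since $X_{ii}=1$, Jensen's inequality for $\ln x$ and for $x\ln x$ gives $G_{ii}\le0$ and

$$0\le\varepsilon(GX)_{ii}=C_{ii}-y_i+\sum_{j\ne i}C_{ij}X_{ij}.\tag{6}$$

As $|X_{ij}|\le1$, we obtain $-\Delta\le C_{ii}-y_i\le0$. By Gershgorin's theorem, the spectrum of $\varepsilon G$ lies in $[-2\Delta,\Delta]$.

(c) Summing (6) gives $\mathbf 1^Ty\le\langle C,X\rangle\le\mathrm{opt}(C)$. Moreover, $\mathrm{tr}X=n$ implies $G\preceq(\ln n)I$.

(d) We have $\langle B,\dot X\rangle=\varepsilon^{-1}K(B,E-\mathrm{Diag}[\dot y])$. By (3), this vanishes for all diagonal $B$. □

## 3 A weighted estimate for the Hessian

Throughout this section, $G\in\mathcal S_n$ is any matrix of spread at most $R$, where $R\ge2$. We call $\Phi=\mathrm{Diag}[\phi]$ *admissible* if $\phi\in\mathbb Z^n$ and $|\phi_i-\phi_j|\le1$ whenever $G_{ij}\ne0$.

**Theorem 3.1** *There is an absolute constant $c_0$ with the following property. If $\Phi$ is admissible, $H\in\mathcal S_n$ commutes with $\Phi$, and $\alpha$ is real with $|\alpha|\le1/(c_0\sqrt R)$, then*

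$$\tfrac12K(H,H)\le K(e^{\alpha\Phi}H,\,e^{-\alpha\Phi}H)\le\tfrac32K(H,H).$$

We fix such $\Phi$ and $H$, and write $K_0:=K(H,H)$. We first study the unitary weights $e^{\mathrm it\Phi}$, which give rise to positive measures, and then pass to imaginary $t$.

### 3.1 Basic calculation

With $v_k$ and $\lambda_k$ as in Lemma 2.1, put $a_{jk}(z):=v_j^Te^{\mathrm iz\Phi}Hv_k$ for $z\in\mathbb C$. The matrix $e^{\mathrm iz\Phi}H$ equals its transpose, so $a_{jk}=a_{kj}$. For a function $p$ on $[-R,R]$, define

$$M_z[p]:=\sum_{j,k}e^{\lambda_k}\,p(\lambda_j-\lambda_k)\,a_{jk}(z)\,a_{jk}(-z).\tag{7}$$

This is an even entire function of $z$.

**Lemma 3.2** *(a) For real $t$, there is a positive measure $\mu_t$ on $[-R,R]$ such that, for all $p$,*

$$M_t[p]=\int p(w)\,d\mu_t(w)=\int e^wp(-w)\,d\mu_t(w).\tag{8}$$

*(b) If $p$ is a polynomial of degree at most $N$, then $z\mapsto M_z[p]$ is a trigonometric polynomial of degree at most $N$.*

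**Proof.** (a) For real $t$ we have $a_{jk}(t)a_{jk}(-t)=|a_{jk}(t)|^2$. The second equality follows by exchanging $j$ and $k$ in (7).

(b) Summing over $j$ first gives

$$M_z[p]=\sum_ke^{\lambda_k}(Hv_k)^T\,e^{-\mathrm iz\Phi}\,p(G-\lambda_kI)\,e^{\mathrm iz\Phi}\,(Hv_k).$$

The $(i,j)$ entry of $p(G-\lambda_kI)$ vanishes unless $|\phi_i-\phi_j|\le N$. □

Put $m(s,z):=M_z[e^{sw}]$. Then

$$m(s,z)=\mathrm{tr}\big(e^{-\mathrm iz\Phi}H\,X^s\,e^{\mathrm iz\Phi}H\,X^{1-s}\big)=m(1-s,z),$$

and hence

$$K(e^{\alpha\Phi}H,e^{-\alpha\Phi}H)=2\int_0^{1/2}m(s,\mathrm i\alpha)\,ds.\tag{9}$$

Since $\int_0^1e^{sw}ds\ge1/(1+|w|)$ for $w\le0$, we also have

$$\int_{w\le0}\frac{d\mu_0(w)}{1+|w|}\le K_0.\tag{10}$$

We will use the substitution

$$w=-R\sin^2(\vartheta/2).\tag{11}$$

Here $\vartheta\in[0,\pi]$ if $-R\le w\le0$, and $\vartheta=\mathrm i\eta$ with $0\le\eta<2$ if $0\le w\le R$. An even trigonometric polynomial of degree $N$ in $\vartheta$ is a polynomial of degree $N$ in $w$. An example is the Dirichlet kernel

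$$D_N(\vartheta):=\sum_{|j|\le N}e^{\mathrm ij\vartheta}=\frac{\sin((N+\frac12)\vartheta)}{\sin(\vartheta/2)}.$$

### 3.2 A sum rule

Inequality (10) controls only $\mu_0$. The next identity transfers this control to the other measures $\mu_t$.

**Lemma 3.3** *Let $f$ be an even entire function. With $\vartheta$ as in (11), put*

$$F(t,w):=\frac12\int_{-1}^1f\Big(\cos\frac\vartheta2\cos\frac t2+u\sin\frac\vartheta2\sin\frac t2\Big)\,du .$$

*Then*

$$\int_{-\pi}^\pi M_t[F(t,\cdot)]\,dt=\int_{-\pi}^\pi M_0[F(t,\cdot)]\,dt.\tag{12}$$

**Proof.** By Taylor expansion it suffices to treat even polynomials. These are spanned by the derivatives $T_{2N+1}'$ of the Chebyshev polynomials. For $f=T'_{2N+1}$,

$$F(t,w)=\frac{T_{2N+1}(\cos\frac{\vartheta-t}2)-T_{2N+1}(\cos\frac{\vartheta+t}2)}{2\sin\frac\vartheta2\sin\frac t2}=D_N(\vartheta)D_N(t).$$

By Lemma 3.2 (b), $t\mapsto M_t[D_N(\vartheta)]$ has degree at most $N$. Its integral against $D_N(t)$ is therefore $2\pi M_0[D_N(\vartheta)]$, which is also the right side of (12). □

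Let $\nu$ be the measure $d\mu_t(w)\,dt$ on $[-\pi,\pi]\times[-R,0]$. Let $\mathcal B_\rho$ be the part of this rectangle where $|t|\le\rho$ and $|w|\le R\rho^2$.

**Proposition 3.4** *If $\rho\ge\sqrt{2/R}$, then $\nu(\mathcal B_\rho)\lesssim R\rho^3K_0$.*

**Proof.** Apply Lemma 3.3 to $f(x)=\exp((x^2-1)/\rho^2)$. The symmetry $u\mapsto-u$ shows that $F$ is real. Let $w\le0$ and $\omega:=|w|/R\in[0,1]$. The arguments of $f$ in $F(t,w)$ and in $F(t,-w)$ are, respectively,

$$x_-=\sqrt{1-\omega}\cos\tfrac t2+u\sqrt\omega\sin\tfrac t2,\qquad x_+=\sqrt{1+\omega}\cos\tfrac t2+\mathrm iu\sqrt\omega\sin\tfrac t2 .$$

Since $f$ is convex on $\mathbb R$ and $\mathrm{Re}\,x_+^2\le(1+\omega)\cos^2\frac t2$, we have

$$F(t,w)\ge\exp\frac{(1-\omega)\cos^2\frac t2-1}{\rho^2},\qquad|F(t,-w)|\le\exp\frac{(1+\omega)\cos^2\frac t2-1}{\rho^2}.\tag{13}$$

Because $2\omega/\rho^2\le|w|$, it follows that $e^w|F(t,-w)|\le F(t,w)$.

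Put $\tilde F(t,w):=F(t,w)+e^wF(t,-w)$ for $w<0$, and $\tilde F(t,0):=F(t,0)$. Then $0\le\tilde F\le2F$. By (8), identity (12) becomes

$$\int\tilde F\,d\nu=\int_{w\le0}\int_{-\pi}^\pi\tilde F(t,w)\,dt\,d\mu_0(w).\tag{14}$$

We first bound the left side from below. On $\mathcal B_\rho$,

$$|\mathrm{Im}\,x_+^2|/\rho^2\le\sqrt{2\omega}\,|t|/\rho^2\le\sqrt2<\pi/2,$$

so $F(t,-w)\ge0$ there. Together with (13), this gives $\tilde F\ge F\ge e^{-5/4}$ on $\mathcal B_\rho$. Hence the left side of (14) is at least $e^{-5/4}\nu(\mathcal B_\rho)$.

For the right side, write $x_-=h\cos(\frac t2-\chi)$, where $h^2=1-(1-u^2)\omega$ and $\chi$ does not depend on $t$. The function $t\mapsto f(h\cos\frac t2)$ has period $2\pi$, so $\chi$ may be dropped when we integrate over $t$. For $|t|\le\pi$,

$$1-h^2\cos^2\tfrac t2\ge\max\{1-h^2,\ \sin^2\tfrac t2\}\ge\tfrac12(1-|u|)\,\omega+\frac{t^2}{2\pi^2}.$$

Integrating over $t$ and $u$, and using $R\rho^2\ge1$, we get

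$$\int_{-\pi}^\pi F(t,w)\,dt\lesssim\rho\min\{1,\rho^2/\omega\}\lesssim\frac{R\rho^3}{1+|w|}.$$

By (10), the right side of (14) is $\lesssim R\rho^3K_0$. □

### 3.3 Analytic continuation

Fix $0<s\le1/2$ and put $L:=\lceil\sqrt{sR}\,\rceil$, so that $1\le L\le\sqrt{2R}$. We use the Jackson kernel

$$\kappa(x):=\Big(\frac{\sin(Lx/2)}{L\sin(x/2)}\Big)^4 .$$

It is an even trigonometric polynomial of degree less than $2L$ with nonnegative coefficients. It satisfies $\kappa(0)=1$ and $\kappa(2\pi j/L)=0$ for $0<j<L$. Moreover,

$$|\kappa(x+\zeta)|\lesssim(1+L|x|)^{-4},\qquad x\in[-\pi,\pi],\quad\zeta\in\mathbb C,\ |\zeta|\le2/L.\tag{15}$$

Indeed, the left side is always at most $e^4$. When $L|x|\ge4$, the numerator of $\kappa$ is bounded and $|\sin((x+\zeta)/2)|\gtrsim|x|$.

**Lemma 3.5** *There are polynomials $p_0,p_1,\dots$ with $\deg p_l\le(l+2)L$ such that, for $|w|\le R$,*

$$e^{sw}=\sum_{l\ge0}p_l(w),\qquad|p_l(w)|\lesssim e^{-2l}\max\{1,e^w\}\big(1+L\sqrt{|w|/R}\big)^{-4}.$$

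**Proof.** Under (11), $e^{sw}$ becomes $g(\vartheta):=\exp(\frac{sR}2(\cos\vartheta-1))$. For $l\in\mathbb Z$, define

$$g_l(\vartheta):=\frac L{2\pi}\int_{-\pi}^\pi e^{\mathrm ilLx}\kappa(x)\,g(\vartheta-x)\,dx.$$

Its $k$th Fourier coefficient is $L\hat\kappa(k-lL)\hat g(k)$, and

$$\sum_{l\in\mathbb Z}L\hat\kappa(k-lL)=\sum_{j=0}^{L-1}\kappa(2\pi j/L)\,e^{-2\pi\mathrm ijk/L}=1.$$

Since $\hat\kappa\ge0$ and $g$ is entire, $g=\sum_lg_l$ on $\mathbb C$. Put $p_0:=g_0$ and $p_l:=g_l+g_{-l}$ for $l\ge1$. These are even in $\vartheta$, so they are polynomials in $w$ of the stated degrees.

To estimate $g_l$, move the path of integration to $\mathrm{Im}\,x=2\,\mathrm{sgn}(l)/L$. By periodicity and (15),

$$|g_l(\vartheta)|\lesssim e^{-2|l|}\,L\int_{-\pi}^\pi(1+L|x|)^{-4}\max_{-2/L\le v\le2/L}|g(\vartheta-x+\mathrm iv)|\,dx.\tag{16}$$

For real $x$ and $v$ we have $|g(x+\mathrm iv)|=\exp(\frac{sR}2(\cos x\cosh v-1))$.

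Let $w\le0$. Since $(L-1)^2\le sR\le L^2$,

$$|g(x+\mathrm iv)|\lesssim g(x)\le e^{-(L-1)^2x^2/\pi^2}\lesssim(1+L|x|)^{-4},\qquad|x|\le\pi,\ |v|\le2/L.$$

In (16), one of $x$ and $\vartheta-x$ is at distance at least $\vartheta/2$ from $2\pi\mathbb Z$. Hence $|g_l(\vartheta)|\lesssim e^{-2|l|}(1+L\vartheta)^{-4}$. This suffices, because $\vartheta\ge\sqrt{|w|/R}$.

Let $w>0$ and $\vartheta=\mathrm i\eta$. Then $\sinh(\eta/2+1/L)\le\sqrt{w/R}+4/L$. The maximum in (16) is therefore at most

$$\exp\big(sR\sinh^2(\eta/2+1/L)\big)\le\exp\big((\sqrt{w/2}+4)^2\big)\lesssim e^w(1+\sqrt{2w})^{-4}.$$

This suffices, because $L\sqrt{w/R}\le\sqrt{2w}$. □

**Proof of Theorem 3.1.** Let $|z|\le1/L$. By Lemma 3.2 (b), $t\mapsto M_t[p_l]\,\kappa(z-t)$ is a trigonometric polynomial of degree at most $N:=(l+4)L$. Its value at $t=z$ is $M_z[p_l]$. Hence

$$M_z[p_l]=\frac1{2\pi}\int_{-\pi}^\pi M_t[p_l]\,\kappa(z-t)\,D_N(z-t)\,dt.$$

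Here $|D_N(z-t)|\le(2N+1)e^{N/L}\lesssim(l+1)e^lL$. We insert (15) and Lemma 3.5, use (8) to fold the range $w>0$ onto $w<0$, and sum over $l$. This gives

$$|m(s,z)|\lesssim L\int(1+L|t|)^{-4}\big(1+L\sqrt{|w|/R}\big)^{-4}\,d\nu(t,w).$$

The integrand is at most $1$, and at most $2^{-4j}$ outside $\mathcal B_{2^j/L}$. Since $2/L\ge\sqrt{2/R}$, Proposition 3.4 yields

$$|m(s,z)|\lesssim L\sum_{j\ge1}2^{-4j}\,\nu(\mathcal B_{2^j/L})\lesssim\frac{RK_0}{L^2},\qquad|z|\le1/L.$$

The function $m(s,z)-m(s,0)$ is even in $z$, so it vanishes to second order at $0$. By the Schwarz lemma,

$$|m(s,\mathrm i\alpha)-m(s,0)|\lesssim R\alpha^2K_0,\qquad|\alpha|\le1/\sqrt{2R},$$

uniformly in $s\in(0,1/2]$. Now (9) gives

$$|K(e^{\alpha\Phi}H,e^{-\alpha\Phi}H)-K_0|\lesssim R\alpha^2K_0 .$$

The theorem follows for a sufficiently large $c_0$. □

## 4 Decay of sensitivity

Put $\xi:=c_0\sqrt R$. Let $S$ and $T$ be sets of vertices at distance at least $r$ in the graph of $C$, where $r$ is a positive integer. We take

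$$\phi_i:=\min\{\mathrm{dist}(i,S),\,r\},\qquad\gamma:=e^{2r/\xi}.$$

Thus $\phi=0$ on $S$ and $\phi=r$ on $T$. Theorem 3.1, applied to $H=e^{\Phi/\xi}Z$, shows that

$$K(e^{2\Phi/\xi}Z,\,Z)\ge\tfrac12K(e^{\Phi/\xi}Z,\,e^{\Phi/\xi}Z)\ge0\tag{17}$$

for every $Z\in\mathcal S_n$ that commutes with $\Phi$.

We also need an elementary fact. Let $\Sigma$ be a positive semidefinite symmetric bilinear form with $\Sigma(a+\tau\gamma b,\,a+\tau b)\ge0$ for all real $\tau$. The discriminant in $\tau$ is then nonpositive. Since $2\sqrt\gamma/(1+\gamma)=1/\cosh(r/\xi)$, this means

$$|\Sigma(a,b)|\le\frac{\sqrt{\Sigma(a,a)\,\Sigma(b,b)}}{\cosh(r/\xi)}.\tag{18}$$

The first result concerns the Newton system at an arbitrary point.

**Theorem 4.1** *Let $y\in\mathbb R^n$, and let $R\ge2$ bound the spread of $(C-\mathrm{Diag}[y])/\varepsilon$. If the vectors $a$ and $b$ vanish outside $S$ and $T$ respectively, then*

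$$|a^TV^{-1}b|\le\frac{\sqrt{(a^TV^{-1}a)(b^TV^{-1}b)}}{\cosh(r/\xi)}.$$

*In particular, $|(V^{-1})_{ij}|\le R\,(d_id_j)^{-1/2}/\cosh(\mathrm{dist}(i,j)/\xi)$.*

**Proof.** Take $Z=\mathrm{Diag}[V^{-1}(a+\tau b)]$ in (17). The left side equals $(a+\tau\gamma b)^TV^{-1}(a+\tau b)$, so (18) applies. The last assertion uses $V\succeq\mathrm{Diag}[d]/R$, which follows from Lemma 2.1. □

**Remark.** The condition number of $V$ plays no role in the first inequality. The same proof applies to any affine family $A_0+\sum_iy_iA_i$ in which the $A_i$, $i\ge1$, are linearly independent and each is supported on one class of a fixed partition of the indices. In that case $V_{ij}=K(A_i,A_j)$, and distances are measured in the graph that $A_0$ induces on the classes.

We now come to the main result.

**Theorem 4.2** *Let $C,C'\in\mathcal S_n$ have weighted degrees at most $\Delta$, and let $E:=C'-C$ be supported on $S$. Let $0<\varepsilon\le\Delta$, $R=3\Delta/\varepsilon$ and $\xi=c_0\sqrt R$. If $T$ is at distance at least $r$ from $S$, where $r$ is a positive integer, then the following hold.*

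*(a) The minimizers satisfy*

$$\big\|(y(C')-y(C))_T\big\|\le\sqrt{2R|S|}\ \|E\|\ e^{-r/\xi}.$$

*(b) For every $B\in\mathcal S_n$ supported on $T$,*

$$|\langle B,X(C')-X(C)\rangle|\le\frac{\sqrt{|S||T|}\ \|E\|\,\|B\|}{\varepsilon\cosh(r/\xi)}.$$

**Proof.** It suffices to prove the same bounds for the derivatives $\dot y$ and $\dot X$ in the direction $E$, at every point of the segment from $C$ to $C'$. On this segment the weighted degrees are at most $\Delta$, so the spread of $G$ is at most $R$ by Proposition 2.2 (b). Any new edges lie inside $S$, so $\Phi$ remains admissible. Since $X$ has unit diagonal, Lemma 2.1 gives

$$K(E^\perp,E^\perp)\le K(E,E)\le|S|\,\|E\|^2,\qquad K(B^\perp,B^\perp)\le|T|\,\|B\|^2.\tag{19}$$

(a) The matrix $Z:=E^\perp=E-\mathrm{Diag}[\dot y]$ commutes with $\Phi$, and $e^{2\Phi/\xi}Z-Z$ is diagonal. Hence $K(e^{2\Phi/\xi}Z,Z)=K(Z,Z)$. Put $H=e^{\Phi/\xi}Z$. By Lemma 2.1, (17) and (19),

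$$\mathrm{tr}(XH^2)\le R\,K(H,H)\le2R\,|S|\,\|E\|^2.$$

Now $H$ is the direct sum of a block on $S$ and a diagonal matrix with entries $-e^{\phi_i/\xi}\dot y_i$, $i\notin S$. Therefore $\mathrm{tr}(XH^2)\ge e^{2r/\xi}\|\dot y_T\|^2$.

(b) Put $\Sigma(A,A'):=K(A^\perp,(A')^\perp)$ and $Z:=(E+\tau B)^\perp$. Then $Z$ commutes with $\Phi$, and $e^{2\Phi/\xi}Z-(E+\tau\gamma B)$ is diagonal. So (17) gives

$$\Sigma(E+\tau\gamma B,\,E+\tau B)=K(e^{2\Phi/\xi}Z,Z)\ge0.$$

The claim follows from (18), (19) and Proposition 2.2 (d). □

The next result shows that the order of $\xi$ is optimal. It also rules out any decay faster than exponential that is uniform in $n$.

**Theorem 4.3** *For even $n\ge4$, let $C$ be half the adjacency matrix of the cycle with vertices $-n/2<j\le n/2$. Let $\sigma^{(n)}$ be the derivative of $y(C)$ in the direction $E=\frac12(e_0e_1^T+e_1e_0^T)$. There are absolute constants $c_1,\varepsilon_1>0$ such that, for every $0<\varepsilon\le\varepsilon_1$,*

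$$\sup_n\ \max_j\ |\sigma_j^{(n)}|\,e^{c_1\sqrt\varepsilon\,|j|}=\infty.$$

**Proof.** Put $\beta=1/\varepsilon$ and

$$W(s,p,q):=\exp\beta\big(s\cos(p+\tfrac q2)+(1-s)\cos(p-\tfrac q2)-1\big).$$

Define the entire functions

$$a(q):=\int_0^1\!\!\int_{-\pi}^\pi W\,dp\,ds,\qquad b(q):=\int_0^1\!\!\int_{-\pi}^\pi W\cos p\,dp\,ds.$$

We first find a small zero of $a$ that is not a zero of $b$. Substitute $q=\zeta/\sqrt\beta$, $p=x/\sqrt\beta$ and $u=2s-1$. As $\beta\to\infty$, the exponent of $W$ tends to $-x^2/2-ux\zeta/2-\zeta^2/8$. For $\zeta$ in a compact set, its real part is at most $-2x^2/\pi^2+O(1+|x|)$. By dominated convergence, locally uniformly in $\zeta$,

$$\sqrt{\frac\beta{2\pi}}\ a(q)\ \to\ a_0(\zeta):=\int_0^1e^{(u^2-1)\zeta^2/8}\,du,$$

$$\beta\sqrt{\frac\beta{2\pi}}\ \big(a(q)-b(q)\big)\ \to\ \frac12\int_0^1\Big(1+\frac{u^2\zeta^2}4\Big)e^{(u^2-1)\zeta^2/8}\,du=\frac12 .$$

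The last integrand is the derivative of $ue^{(u^2-1)\zeta^2/8}$.

The function $a_0$ is even and entire of order at most two, with $a_0(0)=1$. If it had no zero, Hadamard's theorem would give $a_0(\zeta)=e^{c\zeta^2}$. This is impossible, because for real $\zeta\to\infty$ we have $a_0(\zeta)\to0$, while

$$a_0(\zeta)\ge\int_0^1e^{-(1-u)\zeta^2/4}\,du\sim4/\zeta^2.$$

Let $\zeta_0$ be a zero of $a_0$, and put $c_1:=|\zeta_0|+1$. By Hurwitz's theorem, for all large $\beta$ there is $q_\beta$ with

$$|q_\beta|<c_1\sqrt\varepsilon,\qquad a(q_\beta)=0,\qquad b(q_\beta)\ne0.\tag{20}$$

Fix such a $\beta$, and suppose that the supremum in the theorem is finite. Along a subsequence, the functions $\hat\sigma_n(q):=\sum_j\sigma_j^{(n)}e^{\mathrm ijq}$ then converge locally uniformly on the strip $|\mathrm{Im}\,q|<c_1\sqrt\varepsilon$ to an analytic function $\hat\sigma$.

By symmetry, $X(C)$ is a multiple of $e^{\beta C}$. For $p\in\frac{2\pi}n\mathbb Z$, the vector $\psi_p=(e^{\mathrm ijp})_j$ is an eigenvector of $C$ with eigenvalue $\cos p$. For $q$ in the same grid,

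$$\psi_p^*\big(E-\mathrm{Diag}[\sigma^{(n)}]\big)\psi_{p+q}=e^{\mathrm iq/2}\cos(p+\tfrac q2)-\hat\sigma_n(q).$$

By Proposition 2.2 (d), $E-\mathrm{Diag}[\sigma^{(n)}]$ is $K$-orthogonal to the real and imaginary parts of $\mathrm{Diag}[\psi_q]$. The latter matrix maps $\psi_p$ to $\psi_{p+q}$. Evaluating the trace in the basis $(\psi_p)$ therefore gives

$$\sum_p\Big(e^{\mathrm iq/2}\cos(p+\tfrac q2)-\hat\sigma_n(q)\Big)\int_0^1W(s,p+\tfrac q2,q)\,ds=0,$$

where $p$ runs over one period of the grid. Divide by $n$ and let $n\to\infty$. We obtain $\hat\sigma(q)a(q)=e^{\mathrm iq/2}b(q)$ for all real $q$, and hence on the whole strip. At $q=q_\beta$ this contradicts (20). □

**Remark.** Conjugation by $\mathrm{Diag}[((-1)^j)_j]$ turns $I+C$ into half the Laplacian of the cycle, and it does not affect $y$. A diagonal change of $C$ only shifts the corresponding coordinates of $y(C)$. So Theorem 4.3 also applies to max-cut with positive weights.

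## 5 A combinatorial application

We return to the unsmoothed relaxation (1). Let $n\ge2$, let the weighted degrees be at most $\Delta$, and let $0<\delta\le1$. We look for a vector $\tilde y$ with

$$\mathrm{Diag}[\tilde y]\succeq C,\qquad\mathbf 1^T\tilde y\le\mathrm{opt}(C)+\delta\Delta n.\tag{21}$$

Such a vector certifies an upper bound on the maximum cut. Although the first condition is global, the vertices can satisfy it independently of each other, without labels or random choices.

**Algorithm 5.1** *(A local method)*

*(S.1) Put $\varepsilon:=\delta\Delta/(2\ln n)$, $R:=3\Delta/\varepsilon$ and $r:=\lceil c_0\sqrt R\,\ln(4\sqrt{2Rn}/\delta)\rceil$.*

*(S.2) Each vertex $i$ forms the principal submatrix $C^{(i)}$ on the vertices within distance $r$ of $i$. It computes its own coordinate $\hat y_i$ of $y(C^{(i)})$.*

*(S.3) Vertex $i$ returns $\tilde y_i:=\hat y_i+3\delta\Delta/4$.*

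**Theorem 5.2** *The output of Algorithm 5.1 satisfies (21), and $r\lesssim\delta^{-1/2}\ln^2(n/\delta)$.*

**Proof.** Fix $i$, and obtain $C'$ from $C$ by deleting the edges that leave the ball of radius $r$ around $i$. Then $C'$ is block diagonal, so $y_i(C')=\hat y_i$ by uniqueness. The matrix $C'-C$ has norm at most $\Delta$. It is supported on the set $S$ of vertices at distance $r$ or $r+1$ from $i$. Theorem 4.2 (a) with $T=\{i\}$ gives

$$|\hat y_i-y_i(C)|\le\Delta\sqrt{2R|S|}\ e^{-r/\xi}\le\delta\Delta/4 .$$

Hence $y_i(C)+\varepsilon\ln n\le\tilde y_i\le y_i(C)+\delta\Delta$, and (21) follows from Proposition 2.2 (c). The bound on $r$ follows from $R=6\delta^{-1}\ln n$. □

The power $\delta^{-1/2}$ cannot be lowered by any local rule, whether or not it uses smoothing. This follows by taking $n$ of order $\delta^{-1/2}$ in the next statement.

**Proposition 5.3** *Let $n\ge4$ be even, $\Delta=1$ and $\delta<2/n^2$. Consider a rule that computes each $\tilde y_i$ from $i$ and the labelled principal submatrix on the ball of radius $r<n/2$ around $i$. Then the rule violates (21) for some $C\in\mathcal S_n$ with weighted degrees at most one.*

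**Proof.** Give the edges of the $n$-cycle weights $\pm1/2$, and let the diagonal be zero. Choose the signs uniformly, conditioned on their product being either $+1$ or $-1$. After conjugation by a diagonal sign matrix, all signs are positive in the first case, and exactly one is negative in the second. So $\mathrm{opt}(C)=n$ in the first case, while $\mathrm{opt}(C)\le n\lambda_1(C)=n\cos(\pi/n)$ in the second.

Each ball misses an edge, so the signs in it have the same distribution in both cases. Hence $\mathbf 1^T\tilde y$ has the same mean in both cases. If (21) always held, this mean would be at least $n$ and at most $n\cos(\pi/n)+\delta n$. This would give $\delta\ge1-\cos(\pi/n)\ge2/n^2$, a contradiction. □

## 6 Conclusions and future research

Exponential smoothing was introduced into the max-cut relaxation in [4] to make second-order methods available. We have shown that it also makes the solution local. For weighted degrees at most $\Delta$ and small $\varepsilon/\Delta$, the worst-case decay length of a local perturbation is of exact order $\sqrt{\Delta/\varepsilon}$. The inverse Hessian obeys a corresponding bound at every point, in terms of the spread of the matrix at that point.

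Three questions remain. First, on graphs of exponential growth the factor $\sqrt{|S|}$ in Theorem 4.2 can outweigh the decay when a whole sphere is modified. We do not know whether $y_i$ can be approximated on all graphs of bounded degree from a ball whose radius is independent of $n$. Second, our proof needs the constraint matrices to commute with $\Phi$, so it does not cover constraints on edges, such as those of the Lovász theta problem. Finally, we have not optimized $c_0$, and it would be interesting to know whether cycles have the largest decay length for a given spread.
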